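# Limit Laws for the Numerical Rank of Singular Kernel Matrices with Random Particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distribution of the numerical $\varepsilon$-rank of the kernel matrix between two hypercubes in $\mathbb R^d$ that share a $d'$-dimensional face. Each cube contains $n$ independent uniform particles, and the kernel is $1/r$, $\log r$ or $e^{ir}/r$. For all $1\le d'<d$ we prove a central limit theorem for the Frobenius-norm rank, which has order $n^{d'/d}$ and fluctuations of order $n^{d'/(2d)}$. Here $\varepsilon$ is $c$ times an explicit power of $n$, with $c$ small and outside a countable set. For edge-sharing cubes and the first two kernels, we prove the analogous theorem for the spectral-norm rank and almost every $c$. For two intervals sharing a vertex, the spectral-norm rank is asymptotically normal with mean $\frac{\lambda}{\pi^2}\log\frac{8\pi e n}{\lambda}$ and variance $\frac{\pi-2}{\pi^3}\lambda$, provided that $\lambda=\log(1/\varepsilon)$ lies between $(\log n)^{15}$ and $\sqrt n$. For the kernel $1/r$ and fixed $\varepsilon$, it is not asymptotically normal. These two results answer, in one dimension and in the stated regimes, a question of Singh and Ambikasaran. We also prove a threshold-averaged variance inequality for every kernel and every distribution of independent particles.

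**Keywords:** Numerical rank, Hierarchical matrices, Weak admissibility, Central limit theorem, Cauchy matrices.

**AMS Subject Classifications:** 65F55, 60F05, 60B20, 31A15.

## 1. Introduction

Dense matrices generated by a singular kernel occur in integral equations, $n$-body simulations and statistics. Fast algorithms compress the blocks that describe the interaction of two clusters of particles. The fast multipole method [11] does this for well-separated clusters, and weakly admissible hierarchical matrices [12, 14] do it also for clusters that touch. The ranks of the touching blocks govern the cost of the latter methods.

Singh and Ambikasaran [22] proposed to study these ranks for randomly placed particles. They introduced a variable $\mathcal R$, a sum of truncated particle counts, which bounds the rank of one particular approximation. They bounded its mean and variance, and asked whether it is Gaussian for vertex-sharing domains.

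Their experiments measure the numerical rank itself, and the fluctuations of an upper bound do not control the fluctuations of that rank. Moreover, for $d'\ge1$ their variance bound $O((n^{d'/d}\log\log\log n)^2)$ exceeds the square of their bound on the mean. In this article we prove **limit laws for the actual numerical rank**, defined through the singular values.

### Existing Work vs. Our Approach

Upper bounds on the rank of touching interactions are proved in [12, 14] for regularly placed particles. For real Cauchy matrices, Beckermann and Townsend [3] give upper bounds through Zolotarev numbers. The effect of discrete nodes on those numbers was described, at the level of $k$-th root asymptotics, by Beckermann and Gryson [2], using constrained equilibrium measures in the sense of Rakhmanov [19]. Our one-dimensional proof uses such a measure, written as a superposition of equilibrium measures as in [6], together with the ratios of minors familiar from cross approximation [10]. The new step is a random correction of this measure that determines the rank to within less than its standard deviation.

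Koltchinskii and Giné [16] prove limit theorems for eigenvalues of fixed index of random kernel matrices. Here the relevant index tends to infinity. Closer analogues are the central limit theorems for spectra of random Schrödinger operators [8, 15, 20] and for geometric functionals [13, 18]. We borrow two classical devices from these subjects: comparison with independent blocks, and the study of the effect of a single point. Our matrices have unbounded entries and long-range interactions, so we establish locality through rank estimates.

### Highlights of the Article

- For arbitrary kernels and independent particles, the variance of the number of singular values above a threshold is at most twice its mean, on average over the threshold (Theorem 3.1).
- For uniform particles and shared faces of any positive dimension, the Frobenius-norm rank and the tolerance-averaged spectral rank are asymptotically Gaussian at suitable polynomially small tolerances (Theorem 3.2).
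- For shared edges and the kernels $1/r$ and $\log r$, the spectral rank needs no averaging at almost every such tolerance (Theorem 3.3).
- For a shared vertex in one dimension, we obtain an explicit Gaussian law at very high accuracy, and a non-Gaussian law for $1/r$ at fixed accuracy (Theorem 3.4). Appendix B treats $\mathcal R$ itself in every dimension.

### Outline of the Article

Section 2 fixes notation and Section 3 states the theorems. Section 4 develops the tools and Section 5 contains the proofs. Section 6 compares the explicit formulas with published data, and Section 7 lists what remains open.

## 2. Preliminaries

### 2.1 Notations and Definitions

The source domain is $Y=(0,1)^d$ and the target domain is $X=(0,1)^{d'}\times(-1,0)^{d-d'}$. The kernel matrix is $K=(\mathcal K(x_i,y_j))_{i,j\le n}$. Except in Theorem 3.1, the particles are independent and uniform in their domains, and $\mathcal K$ is one of the three unbounded kernels of [22]:
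$$\mathcal K_1=1/r,\qquad \mathcal K_2=\log r,\qquad \mathcal K_4=e^{ir}/r,\qquad r=|x-y|.$$
We put $\alpha=1$ for $\mathcal K_1,\mathcal K_4$ and $\alpha=0$ for $\mathcal K_2$. Constants $C$ may change from line to line.

**Definition 2.1.** If $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $K$, its *spectral* and *Frobenius* $\varepsilon$-ranks are
$$r_\varepsilon=\#\{j:\sigma_j\ge\varepsilon\sigma_1\},\qquad r^F_\varepsilon=\min\Big\{k:\sum_{j>k}\sigma_j^2\le\varepsilon^2\|K\|_F^2\Big\}.$$

The first is the numerical rank of [22]. For a matrix $M$ and $u,s,z>0$, let $w_z(u)=z/(u+z)^2$ and define
$$N(M;u)=\#\{j:\sigma_j^2>u\},\qquad T(M;s)=\int_0^sN(M;u)\,du=\sum_j\min(\sigma_j^2,s),$$
$$\Phi_z(M)=\int_0^\infty N(M;u)\,w_z(u)\,du=\sum_j\frac{\sigma_j^2}{\sigma_j^2+z}.$$
We identify rows and columns with particles. The subscript $-p$ means that particle $p$ has been deleted.

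We use the following standard facts [4]. Deleting a particle lowers $N$ by $0$ or $1$. Adding a matrix $A$ changes $N$ by at most $\operatorname{rank}A$. Adding a matrix $E$ moves each singular value by at most $\|E\|_2$, and the sum of these movements is at most the nuclear norm $\|E\|_*$. Finally, the Eckart–Young theorem gives
$$T(M;s)=\min_A\big(s\operatorname{rank}A+\|M-A\|_F^2\big).\tag{2.1}$$
Hence $\sqrt{T(\cdot\,;s)}$ is subadditive.

### 2.2 Probabilistic Tools

For a function $Z$ of independent particles, or of a Poisson process, the Efron–Stein and Poincaré inequalities [5, 17] give
$$\operatorname{Var}Z\le\mathbb E\sum_p(Z-Z_{-p})^2.\tag{2.2}$$
For a Poisson process of intensity $\iota$ on a bounded set, and $|Z|$ at most a constant times the number of particles, we have [17]
$$\frac{d}{d\iota}\mathbb E_\iota Z=\frac1\iota\,\mathbb E_\iota\sum_p(Z-Z_{-p}).\tag{2.3}$$

**Lemma 2.2.** *Let $d'\ge1$ and $V=L^{d'}$, and let $Z_L$ be square integrable. Suppose that for each integer $\ell\ge2$ there is a sum $Z_{L,\ell}$ of $\lfloor L/\ell\rfloor^{d'}$ i.i.d. square-integrable variables, whose law depends only on $\ell$, such that*
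$$\delta_\ell^2:=\limsup_{L\to\infty}\operatorname{Var}(Z_L-Z_{L,\ell})/V\longrightarrow0\qquad(\ell\to\infty).$$
*Then $\operatorname{Var}Z_L/V$ has a finite limit $v$, and $(Z_L-\mathbb EZ_L)/\sqrt V\Rightarrow\mathcal N(0,v)$.*

*Proof.* Let $v_\ell=\lim_L\operatorname{Var}Z_{L,\ell}/V$. Every limit point of $(\operatorname{Var}Z_L/V)^{1/2}$ is within $\delta_\ell$ of $\sqrt{v_\ell}$. So $v$ exists and $v_\ell\to v$. The characteristic functions of the two normalized variables differ at $t$ by at most $|t|(\delta_\ell+o(1))$. Apply the classical central limit theorem and let $\ell\to\infty$. ∎

## 3. Main Results

**Theorem 3.1 (Arbitrary Distributions).** *Let the kernel be any measurable function, and let the particles be independent with arbitrary laws. For every $z>0$,*
$$\int_0^\infty\operatorname{Var}N(K;u)\,w_z(u)\,du\le2\int_0^\infty\mathbb EN(K;u)\,w_z(u)\,du .$$

For $d\ge2$ and fixed $\varepsilon$, the rank $r_\varepsilon\le\|K\|_F^2/(\varepsilon\sigma_1)^2$ is bounded in probability, by Lemma 4.2 below. We therefore let $\varepsilon$ decrease at the rate that resolves the interaction of adjacent particles.

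**Theorem 3.2 (Hyper-Surface Sharing).** *Let $1\le d'<d$ and $\mathcal K\in\{\mathcal K_1,\mathcal K_2,\mathcal K_4\}$. There are $c_0\in(0,\infty]$ and a countable set $\mathcal C$ with the following property. Let $Z_n$ be either*

1. *the rank $r^F_\varepsilon$ at $\varepsilon=c\,n^{-1+(\alpha+d'/2)/d}$, where $c\in(0,c_0)\setminus\mathcal C$, or*
2. *the integral $\int_{c_1}^{c_2}r_{\varepsilon(c)}\,dc$, where $\varepsilon(c)=c\,n^{-1+\alpha/d}$ and $0<c_1<c_2$ are arbitrary.*

*Then there are constants $\mu,v>0$ and deterministic numbers $a_n=(\mu+o(1))n^{d'/d}$ such that*
$$\frac{Z_n-a_n}{n^{d'/(2d)}}\Rightarrow\mathcal N(0,v).$$

**Theorem 3.3 (Edge Sharing).** *Let $d\ge2$, $d'=1$ and $\mathcal K\in\{\mathcal K_1,\mathcal K_2\}$. For almost every $c>0$ there are $\mu,v>0$ such that, with $\varepsilon=c\,n^{-1+\alpha/d}$,*
$$\frac{r_\varepsilon-\mu n^{1/d}}{n^{1/(2d)}}\Rightarrow\mathcal N(0,v).$$

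**Theorem 3.4 (Vertex Sharing in One Dimension).** *Let $d=1$ and $\lambda=\log(1/\varepsilon)$.*

*(i) Let $\mathcal K\in\{\mathcal K_1,\mathcal K_2,\mathcal K_4\}$ and $(\log n)^{15}\le\lambda\le\sqrt n$. For large $n$, with probability at least $1-n^{-5}$,*
$$r_\varepsilon=\frac{\lambda}{\pi^2}\log\frac{8\pi n}{\lambda}+\frac1\pi\sum_{|p|<\lambda/(2\pi n)}\arccos\frac{2\pi n|p|}{\lambda}+O\big(\lambda^{1/4}(\log n)^{7/2}\big),\tag{3.1}$$
*where $p$ runs over sources and targets. Consequently,*
$$\mathbb Er_\varepsilon=\frac{\lambda}{\pi^2}\log\frac{8\pi e n}{\lambda}+o(\sqrt\lambda),\qquad\operatorname{Var}r_\varepsilon\sim\frac{\pi-2}{\pi^3}\,\lambda,\qquad\frac{r_\varepsilon-\mathbb Er_\varepsilon}{\sqrt{\operatorname{Var}r_\varepsilon}}\Rightarrow\mathcal N(0,1).\tag{3.2}$$

*(ii) Let $\mathcal K\in\{\mathcal K_1,\mathcal K_4\}$ and fix $\varepsilon\in(0,1)$. Then $r_\varepsilon/\log n$ converges in law to a nonconstant variable with an atom at zero. In particular, $\liminf\operatorname{Var}r_\varepsilon/(\log n)^2>0$, and no affine normalization of $r_\varepsilon$ has a nondegenerate Gaussian limit.*

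Part (ii) shows that the bound $O((\log\log\log n)^2)$ stated in [22] for $\operatorname{Var}\mathcal R$ does not extend to the numerical rank.

## 4. Fundamental Framework and Problem Setup

### 4.1 The Effect of One Particle

For a matrix $M$ and $z>0$, put
$$H=\begin{pmatrix}0&M\\M^*&0\end{pmatrix},\qquad Q=z(H^2+z)^{-1}=\sqrt z\,\operatorname{Im}(H-i\sqrt z)^{-1}.$$
The matrix $Q$ is indexed by the particles, and $0\prec Q\preceq I$. The numbers $1-Q_{pp}$ are the ridge leverage scores of [1].

**Lemma 4.1.** *We have*
$$\Delta_p:=\Phi_z(M)-\Phi_z(M_{-p})=\frac{(Q-Q^2)_{pp}}{Q_{pp}}\in[0,1].\tag{4.1}$$
*Moreover,*
$$\sum_p\Delta_p\le2\Phi_z(M),\qquad\sum_p\big(T(M;s)-T(M_{-p};s)\big)\le8\,T(M;s),\tag{4.2}$$
*and for $0<\delta\le1/4$,*
$$\#\{p:Q_{pp}<\delta\}\le4N\big(M;z/(4\delta)\big).\tag{4.3}$$

*Proof.* The matrix $Q$ is block diagonal, with row block $Q^{\rm r}=z(MM^*+z)^{-1}$, and $\Phi_z=\operatorname{tr}(I-Q^{\rm r})$. By the formula for the inverse of a principal submatrix, deleting row $p$ lowers $\operatorname{tr}Q^{\rm r}$ by $(Q^2)_{pp}/Q_{pp}$. This gives (4.1) for rows. Columns are treated in the same way throughout.

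Since $(Q^2)_{pp}\ge Q_{pp}^2$, we have $\Delta_p\le1-Q_{pp}$. Summing gives the first bound in (4.2). The second follows from $w_s\ge1/(4s)$ on $[0,s]$ and $s\Phi_s\le T(\cdot\,;s)$.

Suppose that $m$ rows have $Q_{pp}<\delta$. The corresponding principal submatrix has at least $m/2$ eigenvalues below $2\delta$, and by interlacing so does $Q^{\rm r}$. Each comes from a singular value with $\sigma^2>z/(4\delta)$. This proves (4.3). ∎

### 4.2 Rescaling

In Sections 4.2–4.4 we assume $1\le d'<d$. For $L\ge1$, let $V=L^{d'}$. Let $k_L(\zeta)$ be $1/|\zeta|$, $\log|\zeta|$ or $e^{i|\zeta|/L}/|\zeta|$, according to the kernel. Let $K_L$ be the matrix of $k_L(y-x)$ on independent Poisson processes of intensity one in $LX$ and $LY$.

For $L=n^{1/d}$, the matrix $\hat K=L^{-\alpha}K$ is the matrix of $k_L$ on the dilated sample, plus a rank-one term in the case of $\mathcal K_2$.

The next lemma, proved in Appendix A, converts relative tolerances to absolute ones.

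**Lemma 4.2.** *Let $\theta_2$ and $\theta_F$ be the operator norm and the Hilbert–Schmidt norm of the integral operator $L^2(Y)\to L^2(X)$ with kernel $\mathcal K$. Then*
$$\sigma_1(K)/n=\theta_2+O_P(n^{-1/2}\log n),\qquad\|K\|_F/n=\theta_F+O_P(n^{-1/2}\log n).$$

For real $\zeta$ with $0<|\zeta|\le CL$, the function $w\mapsto k_L(\zeta+w)-k_L(\zeta)$ is holomorphic and bounded by $C|\zeta|^{-\alpha}$ on the complex ball $|w|\le|\zeta|/4$. By Cauchy's estimate, the Taylor polynomial $p_{q,\zeta}$ of degree less than $q$ satisfies
$$|k_L(\zeta+w)-p_{q,\zeta}(w)|\le C|\zeta|^{-\alpha}\big(4|w|/|\zeta|\big)^q\qquad(q\ge1,\ |w|\le|\zeta|/8).\tag{4.4}$$

### 4.3 Hierarchical Subdivision Along the Shared Face

Identify the shared face with $F=[0,L]^{d'}$. An open axis-parallel cube $B\subset F$ of side $\ell$ defines a *block*
$$X_B=B\times(-\ell,0)^{d-d'},\qquad Y_B=B\times(0,\ell)^{d-d'}.$$
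For a finite disjoint family $\mathcal B$ of such cubes, let $K_L^{\mathcal B}$ agree with $K_L$ on each $X_B\times Y_B$ and vanish elsewhere. Its blocks are independent. Let $\Gamma=F\setminus\bigcup_{B\in\mathcal B}B$, and let $m_\Gamma(h)$ be the number of balls of radius $h$ needed to cover $\Gamma$.

**Lemma 4.3.** *For $0<\eta\le1/2$ we can write $K_L-K_L^{\mathcal B}=A+E$, where*
$$\operatorname{rank}A\le\Pi+C\sum_{h=1,2,4,\ldots;\ h\le CL}m_\Gamma(h)\log^d(h/\eta),\qquad\mathbb E\|E\|_F^2\le C\eta^2V,$$
*and $\Pi$ is a Poisson variable with mean at most $Cm_\Gamma(1)$. The same holds for any intensity at most $2$.*

*Proof.* Call two dyadic cubes of side $h$ *near* if their distance is less than $4\sqrt d\,h$. Partition $LX\times LY$ into cells of two kinds:

- *near cells*, which are products of near unit cubes;
- *far cells* of side $h\ge1$, which are products of cubes that are not near but have near parents.

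Any $x\in LX$ and $y\in LY$ lie within $|x-y|$ of the projection of $x$ onto $F$. So both cubes of a cell of side $h$ lie within $C_1h$ of some point of $F$. If that point is farther than $C_1h$ from $\Gamma$, the cell lies in one block, and $K_L-K_L^{\mathcal B}$ vanishes on it. At most $Cm_\Gamma(h)$ cells of side $h$ remain.

Put the remaining near cells into $A$. Their total rank is at most the number $\Pi$ of particles within distance $C$ of $\Gamma$.

On a remaining far cell, replace $k_L$ by its Taylor polynomial in $y$ about the centre of the source cube, with $q=\lceil\log_2(h^{d+1}/\eta)\rceil$. A block whose product $X_B\times Y_B$ meets this cell has side at least $h/C$, so there are only $O(1)$ such blocks. After multiplication by $1-\sum_B1_{X_B}(x)1_{Y_B}(y)$, the approximation therefore has rank at most $Cq^d$. Put it into $A$, and put the remainder into $E$.

By (4.4), this cell contributes at most $Ch^{2d}4^{-q}\le C\eta^2h^{-2}$ to $\mathbb E\|E\|_F^2$. Sum over cells, using $m_\Gamma(h)\le CV$. ∎

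Write $K_{L,\ell}$ for $K_L^{\mathcal B}$ when $\mathcal B$ is a grid of $\lfloor L/\ell\rfloor^{d'}$ cubes of side $\ell$.

**Corollary 4.4.**

1. $\mathbb ET(K_L;s)\le C\big(s\log^d(1/\eta)+\eta^2\big)V$, *also for any intensity at most $2$.*
2. $\sup_L\mathbb EN(K_L;u)/V\to0$ *as $u\to\infty$.*
3. *For $\ell\ge2$ and $L\ge\ell^2$, we have $K_L-K_{L,\ell}=A+E$ with $\mathbb E(\operatorname{rank}A+\|E\|_F^2)\le CV\ell^{-1}\log^{d+1}\ell$.*
4. *The limit $t(s)=\lim_L\mathbb ET(K_L;s)/V$ exists. It is concave, $t(0+)=0$, and $t(s)/s\to0$ as $s\to\infty$.*

*Proof.* For (1), take $\mathcal B=\varnothing$, so that $m_\Gamma(h)\le CVh^{-d'}$, and use (2.1).

For (2), take $\mathcal B=\varnothing$ and $\eta=1/2$, but approximate only the far cells of side $h\ge h_0$. Put these approximations into $A$, together with the entries for which $|x-y|\le1/h_0$. The expected number of such entries is at most $CV/h_0$. Thus $\mathbb E\operatorname{rank}A\le CVh_0^{-1}\log^dh_0$, and the rest of the matrix satisfies $\mathbb E\|E\|_F^2\le C(h_0)V$. Now use $N(K_L;u)\le\operatorname{rank}A+\|E\|_F^2/u$.

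For (3), the set $\Gamma$ consists of the boundaries of the grid cubes and strips of width less than $\ell$. Hence $m_\Gamma(h)\le CV/\max(h,\ell)$. Take $\eta=1/\ell$.

For (4), the subadditivity of $\sqrt T$ and part (3) give
$$\Big|\sqrt{\mathbb ET(K_L;s)/V}-\sqrt{\mathbb ET(K_{L,\ell};s)/V}\Big|^2\le C_s\,\ell^{-1}\log^{d+1}\ell.$$
For fixed $\ell$, the second square root converges as $L\to\infty$. For $\mathcal K_4$ this uses $k_L\to1/|\zeta|$ and dominated convergence. So $t$ exists, and it is concave as a limit of concave functions. Its behaviour at $0$ follows from (1). Its behaviour at $\infty$ follows from (2) and $T(\cdot\,;s)\le T(\cdot\,;u)+sN(\cdot\,;u)$. ∎

### 4.4 Results for Integrated Counts

**Proposition 4.5.** *Let $\varphi\ge0$ be bounded, measurable and supported in $[0,s]$, with $\int\varphi>0$. Put $S_\varphi(M)=\int\varphi(u)N(M;u)\,du$. Then $\operatorname{Var}S_\varphi(K_L)/V\to v_\varphi\in(0,\infty)$, and*
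$$\big(S_\varphi(K_L)-\mathbb ES_\varphi(K_L)\big)/\sqrt V\Rightarrow\mathcal N(0,v_\varphi).$$

*Proof.* We first show that
$$\lim_{\ell\to\infty}\limsup_{L\to\infty}\frac1V\operatorname{Var}\big(S_\varphi(K_L)-S_\varphi(K_{L,\ell})\big)=0.\tag{4.5}$$

**Step 1: (4.5) with $w_z$ in place of $\varphi$.** Let $Q,\Delta_p$ belong to $K_L$ and $Q',\Delta_p'$ to $K_{L,\ell}$. Take $A,E$ from Corollary 4.4(3). By the resolvent identity, $A$ changes $\sqrt z(H-i\sqrt z)^{-1}$ by a matrix of rank at most $2\operatorname{rank}A$ and norm at most $2$. The matrix $E$ changes it by at most $\sqrt{2/z}\,\|E\|_F$ in Frobenius norm. Therefore
$$\|Q-Q'\|_F^2+\|Q^2-Q'^2\|_F^2\le C_z\big(\operatorname{rank}A+\|E\|_F^2\big).$$
If $Q_{pp}\ge\delta$, then (4.1) and $\Delta'_p\le1$ give
$$|\Delta_p-\Delta_p'|\le\delta^{-1}\big(2|(Q-Q')_{pp}|+|(Q^2-Q'^2)_{pp}|\big).$$
For the other particles, use $|\Delta_p-\Delta'_p|\le1$ and (4.3). By (2.2),
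$$\operatorname{Var}\big(\Phi_z(K_L)-\Phi_z(K_{L,\ell})\big)\le4\,\mathbb EN\big(K_L;z/(4\delta)\big)+C_z\delta^{-2}V\ell^{-1}\log^{d+1}\ell.$$
Divide by $V$. Let $L\to\infty$, then $\ell\to\infty$, then $\delta\to0$, using Corollary 4.4(2).

**Step 2: general $\varphi$.** Give real functions the Hilbert norm $\|\psi\|_\circ^2=\int\psi^2/w_1$. Let $M$ be $K_L$ or $K_{L,\ell}$. Since $N-N_{-p}\in\{0,1\}$, (2.2) and (4.2) give
$$\int\operatorname{Var}N(M;u)\,w_z(u)\,du\le\mathbb E\sum_p\Delta_p\le2\,\mathbb E\Phi_z(M).\tag{4.6}$$
By Cauchy–Schwarz and Corollary 4.4(1),(3), it follows that $\operatorname{Var}S_\psi(M)\le C\|\psi\|_\circ^2V$. So it suffices to show that the functions $w_z$ span a dense subspace.

If $\psi$ is orthogonal to all of them, then $f=\psi/w_1$ satisfies
$$0=\int_0^\infty\frac{f(u)\,du}{(u+z)^2}=\int_0^\infty\tau e^{-\tau z}\int_0^\infty e^{-\tau u}f(u)\,du\,d\tau\qquad(z>0),$$
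with absolute convergence. Uniqueness of the Laplace transform, used twice, gives $f=0$. This proves (4.5).

Now $S_\varphi(K_{L,\ell})$ is a sum of i.i.d. block contributions. For $\mathcal K_4$, replacing the kernel in each block by $1/|\zeta|$ changes each contribution by $o(1)$ in $L^2$ as $L\to\infty$. The change in the sum therefore has variance $o(V)$. Lemma 2.2 gives everything except $v_\varphi>0$.

**Step 3: positivity.** Choose at least $V/C$ disjoint unit balls centred at points of $F$ whose distance from the relative boundary of $F$ is at least $1$. The configurations $\omega_b$ in these balls are independent, so
$$\operatorname{Var}S_\varphi(K_L)\ge\sum_b\operatorname{Var}\mathbb E[S_\varphi(K_L)\mid\omega_b].\tag{4.7}$$

Fix a ball, and let $m=2d^d+1$ and $\rho\le1/8$. Call $\omega_b$ *special* if it consists of $m$ targets and $m$ sources within $\rho$ of the centre, whose kernel matrix $M$ satisfies $\sigma_m(M)^2>s$. This event has probability bounded below independently of $b$ and $L$. Indeed, the kernel is unbounded, so $m$ sufficiently tight source–target pairs make $M$ as diagonally dominant as we wish.

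Let $K_0$ be the matrix of the particles outside the ball. For a special configuration, expand the entries joining inside and outside particles about the centre, using (4.4) with $q=d$. This gives
$$K_L=K_0\oplus M+A+E,\qquad\operatorname{rank}A\le2d^d,\quad\operatorname{rank}E\le2m,\quad\mathbb E[\|E\|_F^2\mid\omega_b]\le C\rho^{2d}.$$
Hence $N(K_L-E;u)\ge N(K_0;u)+1$ for $u\le s$. Also,
$$\int_0^s|N(K_L;u)-N(K_L-E;u)|\,du\le2\sqrt s\,\|E\|_*\le2\sqrt{2ms}\,\|E\|_F.$$
For a small fixed $\rho$, the conditional mean at every special configuration thus exceeds that at the empty configuration by at least $\frac12\int\varphi$. The empty configuration also has a fixed positive probability. So each term in (4.7) is bounded below. ∎

**Lemma 4.6.** *For $L=n^{1/d}$, the matrices $\hat K$ and $K_L$ can be coupled so that, for each $s$,*
$$\int_0^s|N(\hat K;u)-N(K_L;u)|\,du=o_P(\sqrt V).$$

*Proof.* Realize the sample and the Poisson processes of all intensities as initial segments of the same i.i.d. sequences, increasing with the intensity. Put $\delta=n^{-1/2}\log n$. With probability tending to one, the sample lies between the processes of intensities $1\pm\delta$.

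The integral is then at most $T^+-T^-+s$, where $T^\pm$ are the values of $T(\cdot\,;s)$ for those processes. By (2.3), (4.2) and Corollary 4.4(1), $\mathbb E(T^+-T^-)\le C\delta V$. This is $o(\sqrt V)$ because $d'<d$. ∎

### 4.5 Pivots and Potentials in One Dimension

Let $d=1$ and $\Lambda=\log n$. Multiply all coordinates by $n$, so that the targets lie in $(-n,0)$ and the sources $y_1<\dots<y_n$ lie in $(0,n)$. For large $n$, with probability at least $1-n^{-6}$, the configuration is *regular*:

- the particles and the points $0,\pm n$ are at mutual distance at least $n^{-12}$;
- every unit interval contains at most $C\Lambda$ particles;
- every subinterval of $(-n,n)$ of length $C\Lambda$ contains a particle.

Define the smoothed logarithmic potential
$$U^\nu=G*\nu,\qquad G(z)=-\int_{-1/2}^{1/2}\log|z-v|\,dv.$$
For signed measures on $[-n,n]$, and at points of $[-n,n]$, it has the following properties.

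- **(U1)** If $|\nu(A)|\le D$ for all intervals $A$, then $|U^\nu|\le CD\Lambda$. This follows by integration by parts, since $G$ has supremum and variation $O(\Lambda)$ on $[-2n,2n]$.
- **(U2)** If $|\nu|$ has mass $O(\Lambda)$ per unit interval, then $U^\nu$ changes by $O(\Lambda^2)$ over a unit distance. Indeed, $|G(z)-G(z')|\le C/(1+|z|)$ when $|z-z'|\le1$.
- **(U3)** The quantity $(1+z^2)(-\log|z|-G(z))$ is always at least $-C$. It is at most $C\Lambda$ when $|z|\ge n^{-13}$.

**Lemma 4.7.** *In a regular configuration, choose sets $I$ of targets and $J$ of sources, called pivots, with $|I|=|J|=k$ and $0<k<n$. Let $\nu=\sum_{y\in J}\delta_y-\sum_{x\in I}\delta_x$, and put*
$$\lambda^+=\max_{x\in I,\,y\in J}\big(U^\nu(y)-U^\nu(x)\big),\qquad\lambda^-=\min_{x\notin I,\,y\notin J}\big(U^\nu(y)-U^\nu(x)\big),$$
*where $x$ runs over targets and $y$ over sources. For each of the three kernels,*
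$$r_\varepsilon\ge k-1\ \text{ if }\ \log(1/\varepsilon)\ge\lambda^++C\Lambda^3,\qquad r_\varepsilon\le k+1\ \text{ if }\ \log(1/\varepsilon)\le\lambda^--C\Lambda^3.$$

*Proof.* Consider first $M=(1/(y_j-x_i))$. For $x\notin I$ and $y\notin J$, Cauchy's determinant formula gives
$$\left|\frac{\det M_{I\cup x,J\cup y}}{\det M_{I,J}}\right|=\frac{|R(y)|}{|R(x)|\,(y-x)},\qquad R(z)=\frac{\prod_{y'\in J}(z-y')}{\prod_{x'\in I}(z-x')}.\tag{4.8}$$
By (U3), this ratio equals
$$\exp\big(U^\nu(x)-U^\nu(y)+O(\Lambda^3)\big).\tag{4.9}$$
These ratios are the moduli of the entries of the Schur complement of $M_{I,J}$. Hence $\sigma_{k+1}(M)\le\exp(-\lambda^-+C\Lambda^3)$.

The entries of $M_{I,J}^{-1}$ are reciprocals of the same ratios, formed with one pair of pivots removed. That removal changes $U^\nu$ by $O(\Lambda)$. Hence $\sigma_k(M)\ge\exp(-\lambda^+-C\Lambda^3)$. Since $|\log\sigma_1|=O(\Lambda)$, the lemma follows for $\mathcal K_1$. The matrix of $\mathcal K_4$ differs from that of $\mathcal K_1$ by unitary diagonal factors.

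For $\mathcal K_2$, append a column at $y_{n+1}=n$ and take divided differences of consecutive columns. This produces
$$M_{ij}=\frac1{y_{j+1}-y_j}\int_{y_j}^{y_{j+1}}\frac{dy}{y-x_i}.$$
Differencing has norm at most $n^C$. It is undone, up to rank one, by a summation of norm at most $n^C$. Thus the numbers of singular values of $K$ and $M$ above a threshold bound each other up to $1$, after changing the threshold by a factor $n^{\pm C}$. Again $|\log\sigma_1(K)|=O(\Lambda)$. It remains to prove (4.9) for this $M$.

By multilinearity, each minor of $M$ is an average of Cauchy minors of one sign, with each source moved within its own gap. The ratio of minors is therefore a weighted average, over the positions of the pivots, of the uniform average of (4.8) over the gap of $y$.

Moving the pivots changes $U^\nu$ by $O(\Lambda)$, by (U1). Moving $y$ changes $U^\nu(y)$ by $O(\Lambda^3)$, by (U2). The one-sided bound in (U3) now gives the upper bound in (4.9) at all positions. For the lower bound, restrict $y$ to the middle third of its gap, where both bounds in (U3) apply. ∎

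## 5. Proof of Theorems

### 5.1 Arbitrary Distributions

*Proof of Theorem 3.1.* By (2.2) and $N-N_{-p}\in\{0,1\}$,
$$\operatorname{Var}N(K;u)\le\mathbb E\sum_p\big(N(K;u)-N(K_{-p};u)\big).$$
Integrate against $w_z$ and apply (4.2), which holds for every matrix. ∎

### 5.2 Hyper-Surface Sharing

*Proof of Theorem 3.2.* Put $L=n^{1/d}$ and $b=c^2\theta_F^2$. In case (1), Lemma 4.2 gives
$$b_n:=\varepsilon^2\|\hat K\|_F^2=bV+o_P(\sqrt V).$$
Since $\sum_{j>k}\sigma_j^2=\sup_{s>0}(T(\cdot\,;s)-ks)$, we have
$$r_\varepsilon^F=\Big\lceil\sup_{s>0}\gamma_n(s)\Big\rceil,\qquad\gamma_n(s)=\frac{T(\hat K;s)-b_n}{s}.\tag{5.1}$$

By Cauchy–Schwarz and (4.6), $\operatorname{Var}T(K_L;s)\le8s\,\mathbb ET(K_L;s)$. Proposition 4.5 therefore implies $t(s)>0$. Set $c_0=(\sup t)^{1/2}/\theta_F$. For $c<c_0$, Corollary 4.4(4) shows that $\gamma(s)=(t(s)-b)/s$ attains a positive maximum $\mu$ on $(0,\infty)$.

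If there are two maximizers, concavity forces $t(s)=b+\mu s$ between them. A concave function has only countably many maximal affine pieces. So, outside a countable set of $c$, there is a unique maximizer $s_*$.

On $\mathcal J=[s_*/2,2s_*]$, define
$$\bar\gamma_n(s)=\frac{\mathbb ET(K_L;s)-bV}{s},\qquad W(s)=T(K_L;s)-\mathbb ET(K_L;s),\qquad a_n=\max_{\mathcal J}\bar\gamma_n .$$
By concavity, $\bar\gamma_n/V\to\gamma$ uniformly on $\mathcal J$, so $a_n/V\to\mu$. By Lemma 4.6, uniformly on $\mathcal J$,
$$\gamma_n(s)=\bar\gamma_n(s)+W(s)/s+o_P(\sqrt V).$$
By (4.6), uniformly in $s,s'\in[0,2s_*]$,
$$|W(s)-W(s')|^2\le|s-s'|\int_0^{2s_*}\big(N(K_L;u)-\mathbb EN(K_L;u)\big)^2du=|s-s'|\,O_P(V).\tag{5.2}$$

It follows that the maximizers of $\gamma_n$ and $\bar\gamma_n$ on $\mathcal J$ tend to $s_*$ in probability. The superlevel sets of $\gamma_n$ are intervals, because $T$ is concave in $s$. So, with probability tending to one, the maximum of $\gamma_n$ on $\mathcal J$ is global. Evaluating at the two maximizers and using (5.2), we obtain
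$$r^F_\varepsilon-a_n=W(s_*)/s_*+o_P(\sqrt V).$$
Proposition 4.5 with $\varphi=1_{[0,s_*]}/s_*$ proves case (1).

In case (2), put $\theta=\sigma_1(K)/n$. The substitution $u=c^2\theta^2$ gives
$$Z_n=\int_{c_1^2\theta^2}^{c_2^2\theta^2}\frac{N(\hat K;u)}{2\theta\sqrt u}\,du .$$
For fixed $u>0$ we have $N(\hat K;u)\le T(\hat K;u)/u=O_P(V)$. So replacing $\theta$ by $\theta_2$ changes $Z_n$ by $O_P(Vn^{-1/2}\log n)=o_P(\sqrt V)$. Lemma 4.6 then gives $Z_n=S_\varphi(K_L)+o_P(\sqrt V)$ for a fixed $\varphi$, and Proposition 4.5 applies with $a_n=\mathbb ES_\varphi(K_L)$.

Integration by parts and Corollary 4.4(4) show that $a_n/V$ converges to some $\mu$. To see that $\mu>0$, suppose that $t$ were constant on some $[s,\infty)$. The argument of Step 3 of Proposition 4.5 can be applied with $\varphi=1_{[s,s']}$, but for the mean it is simpler to argue directly, as follows.

Take a fixed $u>c_2^2\theta_2^2$. Place balls of radius $\rho=1/8$ on a lattice of large fixed spacing $\ell$ in $F$, away from its boundary. With a fixed positive probability, a ball contains $m=2d^d+1$ source–target pairs whose matrix $M_b$ has $\sigma_m(M_b)>2\sqrt u$. Retain only these particles. On each side, project orthogonally onto the vectors that annihilate, in every ball, the polynomials of degree less than $d$. Each diagonal block retains a singular value above $2\sqrt u$, since the two projections remove at most $2d^d$ dimensions. By (4.4), the block joining balls at distance $R$ has norm at most $CR^{-d}$. As $d>d'$, the off-diagonal part has norm at most $C\ell^{-d}<\sqrt u$. Hence $\mathbb EN(K_L;u)\ge V/C$. Thus $t$ is not eventually constant, and $\mu>0$ by the monotonicity of $N$. ∎

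### 5.3 Edge Sharing

*Proof of Theorem 3.3.* Here $k_L$ does not depend on $L$. In Steps 1–3, $L$ is an integer and $N_L(u)=N(K_L;u)$.

**Step 1: one cut.** The measure
$$\mathsf m=\sum_{L\ge1}L^{-d-2}\,\mathbb E\sum_j\delta_{\sigma_j(K_L)^2}$$
is finite. By the differentiation theorem for measures, almost every $u>0$ belongs to one of the sets
$$\mathcal G_M=\big\{u\in[1/M,M]:\ \mathsf m([u-\eta,u+\eta])\le M\eta\ \text{ for all }\eta>0\big\},\qquad M\in\mathbb N.$$
Fix $u\in\mathcal G_M$. The constants below may depend on $M$, but not otherwise on $u$.

For $L=L_1+L_2$, apply Lemma 4.3 with $\mathcal B=\{(0,L_1),(L_1,L)\}$ and $\eta=L^{-8d-3}$. Here $m_\Gamma(h)\le3$. Outside an event of probability $O(L^{-4d})$, we have $\|E\|_2\le L^{-5d-2}$, and no singular value of $K_L$ is within $L^{-5d-2}$ of $\sqrt u$. In that case, the counts of $K_L$ and $K_L^{\mathcal B}$ differ by at most $\operatorname{rank}A$.

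On the exceptional event they differ by at most the number of particles, whose fourth moment is $O(L^{4d})$. Thus
$$\big\|N_L(u)-N_{L_1}(u)-N'_{L_2}(u)\big\|_{L^2}\le C\log^{d+1}L,\tag{5.3}$$
where the last two counts belong to the two independent blocks.

**Step 2: the Poisson limit.** Fix an integer $\ell\ge2$ and let $m=\lfloor L/\ell\rfloor$. Cut off the remainder $L-m\ell$ by (5.3). Then repeatedly split the $m$ blocks into two nearly equal groups.

At depth $i$ there are at most $2^i$ errors. They are independent, and each has $L^2$ norm at most $C\log^{d+1}(2m\ell/2^i)$. Summing means and standard deviations over the depths, the difference between $N_L(u)$ and the sum of the $m$ block counts has
$$\text{mean }O(m\log^{d+1}\ell)+O_\ell(\log^{d+1}L),\qquad\text{standard deviation }O(\sqrt m\log^{d+1}\ell)+O_\ell(\log^{d+1}L).$$
The first estimate shows that $\mu(u)=\lim\mathbb EN_L(u)/L$ exists and that
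$$\mathbb EN_\ell(u)=\mu(u)\,\ell+O(\log^{d+1}\ell)\qquad\text{uniformly on }\mathcal G_M.\tag{5.4}$$
The second estimate and Lemma 2.2 give $\operatorname{Var}N_L(u)/L\to v(u)$ and
$$\big(N_L(u)-\mu(u)L\big)/\sqrt L\Rightarrow\mathcal N(0,v(u)).\tag{5.5}$$

Suppose that $v$ vanishes on a set of positive measure. By Egorov's theorem, $\operatorname{Var}N_L(u)/L\to0$ uniformly on a bounded set $S$ of positive measure. Then $\operatorname{Var}\int_SN_L=o(L)$, contradicting Proposition 4.5. Hence $v>0$ almost everywhere.

**Step 3: small changes of threshold.** The function $\mu$ is nonincreasing. So almost every $u$ is both a point where $\mu$ has a finite derivative and a density point of some $\mathcal G_M$ containing it.

For such $u$ and small $\delta$, the set $\mathcal G_M$ meets both $[u-2\delta,u-\delta]$ and $[u+\delta,u+2\delta]$. By (5.4) and monotonicity,
$$\mathbb EN_L(u\pm\delta)=\mu(u)L+O(L\delta+\log^{d+1}L).\tag{5.6}$$

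**Step 4: the original sample.** Let $u=c^2\theta_2^2$ be such a point, with $v(u)>0$. Put $L=n^{1/d}$ and
$$L_-=\lfloor L(1-n^{-1/2}\log n)\rfloor,\qquad L_+=\lceil L(1+n^{-1/2}\log n)\rceil.$$
Then $L_\pm=L+O(\log n)$. Couple the sample with nested Poisson processes of intensities $L_\pm^d$ in the unit cubes. With probability tending to one, the sample lies between them. Their matrices are $L_\pm^\alpha K_{L_\pm}$, up to rank one.

By Lemma 4.2, $(\varepsilon\sigma_1)^2=L_\pm^{2\alpha}\big(u+O_P(L^{-1}\log n)\big)$. With $\delta=L^{-1}\log^2n$, we therefore have, with probability tending to one,
$$N_{L_-}(u+\delta)-1\le r_\varepsilon\le N_{L_+}(u-\delta)+1.$$
For large $n$ the right side is always at least the left side, by nesting. By (5.6), their difference has mean $O(\log^{d+1}n)$. The same is true of the nonnegative variable $N_{L_-}(u)-N_{L_-}(u+\delta)$.

Thus $r_\varepsilon=N_{L_-}(u)+O_P(\log^{d+1}n)$, and (5.5) proves the limit law. Finally, $\mu(u)>0$, since $r_\varepsilon\ge0$ and the Gaussian limit is nondegenerate. ∎

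### 5.4 Vertex Sharing at High Accuracy

*Proof of Theorem 3.4(i).* We use the coordinates of Section 4.5 and assume regularity. Steps 1–4 apply to any deterministic $\lambda\in[\Lambda^{15}/2,\,2\sqrt n]$. Put
$$a=\frac{\lambda}{2\pi},\qquad D=\lambda^{1/4}\Lambda^{3/2},\qquad P=\sum_j\delta_{y_j}-\sum_i\delta_{x_i}.$$
For each deterministic bounded $f$ on $(-n,n)$, Bernstein's inequality [5] gives, with probability at least $1-n^{-12}$,
$$\Big|\int f\,(dP-\operatorname{sgn}y\,dy)\Big|\le C\big(\sqrt\Lambda\,\|f\|_2+\Lambda\|f\|_\infty\big).\tag{5.7}$$
We apply this to $O(n^4)$ functions and work on the event that all these bounds hold. The aim is to find pivots for which $\lambda^\pm$ in Lemma 4.7 are close to $\lambda$.

**Step 1: a deterministic measure.** Let $\omega_s$ have density
$$\frac{n\operatorname{sgn}y}{\sqrt{(y^2-s^2)(n^2-y^2)}},\qquad s<|y|<n.$$
This is a multiple of the classical equilibrium charge of the condenser $\pm[s,n]$. Its logarithmic potential $V_s$ is odd and continuous. Plemelj's formula shows that $V_s$ is constant on $[s,n]$ and that
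$$V_s'(z)=\frac{\pi n}{\sqrt{(s^2-z^2)(n^2-z^2)}},\qquad|z|<s.$$
The standard expansions of the complete elliptic integrals give
$$V_s(s)=\frac{\pi^2}2+O\Big(\frac{s^2}{n^2}\Big),\qquad\omega_s((0,n))=\log\frac{4n}s+O\Big(\frac{s^2}{n^2}\log\frac ns\Big).$$

Define $\nu_0=\frac2\pi\int_0^a\omega_s\,ds$. It is odd, and its density on $(0,n)$ is
$$\frac2\pi\arcsin\big(\min(1,a/y)\big)\,\frac{n}{\sqrt{n^2-y^2}}.\tag{5.8}$$
Its mass is
$$\nu_0((0,n))=\frac{\lambda}{\pi^2}\log\frac{8\pi en}{\lambda}+O(1).\tag{5.9}$$
Its potential on $[a,n]$ is a constant, equal to $\lambda/2+O(1)$. At $z\in[0,a]$, the potential is smaller than that constant by at least
$$2\int_z^a\arccos(z/s)\,ds\ge\frac{(a-z)^{3/2}}{C\sqrt a}.\tag{5.10}$$

On $(0,a)$, the density (5.8) differs from $1$ by a function whose integral is $O(1)$. On $[a,2a]$, it lies between $1/3$ and $1-C^{-1}\sqrt{(y-a)/a}+O(a^2/n^2)$. On $[2a,n-2]$, it is at most $1/2$. Also $\nu_0([n-2,n])=O(1)$. Hence every interval $A\subset[a,n]$ of length $t$ satisfies
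$$t-\nu_0(A)\ge C^{-1}t\min\big(1,\sqrt{t/a}\big)-C.\tag{5.11}$$

**Step 2: the random correction.** Let $\xi$ be the restriction of $P-\operatorname{sgn}y\,dy$ to $(-a,a)$. We use the classical formulas for balayage [21]. For $|u|<a$, the balayage of $\delta_u$ onto $\{y\in\mathbb R:|y|\ge a\}$ is the probability measure
$$db_u(y)=\frac{\sqrt{a^2-u^2}}{\pi|y-u|\sqrt{y^2-a^2}}\,dy,\qquad b_u([a,\infty))=\frac12+\frac1\pi\arcsin\frac ua .$$
The potential of $\delta_u-b_u$ is the Green function $g(\cdot,u)$ of the plane slit along these two half-lines. Set
$$\beta=\int b_u\,d\xi(u),\qquad\varrho=(\nu_0+\xi-\beta)\big|_{[-n,n]}.$$

The total variation of $\xi$ is $O(a\Lambda)$. So the discarded part of $\beta$ has density $O(a^2\Lambda/y^2)$, variation $O(\Lambda)$, and smoothed potential $O(\Lambda^2)$ on $[-n,n]$. In particular, $\varrho([-n,n])=O(\Lambda)$.

Let $\psi(t)=\pi^{-1}\arccos(\min(t,1))$. By (5.9) and the formula for $b_u([a,\infty))$,
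$$\varrho((0,n])=\frac{\lambda}{\pi^2}\log\frac{8\pi en}{\lambda}+Z_\lambda+O(\Lambda),\qquad Z_\lambda=\sum_p\psi(|p|/a)-\frac{\lambda}{\pi^2}.\tag{5.12}$$
Since $\int_0^1\psi=1/\pi$, we have $\mathbb EZ_\lambda=0$.

We next estimate $U^\varrho$ at integers $z\in[1,n-1]$. If $z\ge a+1/2$, the Green function vanishes on the averaging window, so
$$U^\varrho(z)=\lambda/2+O(\Lambda^2).\tag{5.13}$$
For the other integers, compare with the plane slit only along $[a,\infty)$. This gives
$$0\le g(a-t,a-w)\le\log\left|\frac{\sqrt t+\sqrt w}{\sqrt t-\sqrt w}\right|\qquad(0<t,w<2a).$$
Put $t=(a-z)_+$. As a function of $u$, the average of $g(z',u)$ over $|z'-z|\le1/2$ therefore has squared $L^2$ norm $O((t+1)\Lambda)$ and supremum $O(\Lambda)$. By (5.7) and (5.10),
$$U^\varrho(z)\le\frac\lambda2-\frac{(t-1)_+^{3/2}}{C\sqrt a}+C\Lambda\sqrt{t+1}+C\Lambda^2\le\frac\lambda2+CD.\tag{5.14}$$
The reflected statements hold on the negative side.

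**Step 3: there are enough particles to carry $\varrho$.** We claim that every interval $A\subset[a,n]$ satisfies
$$-CD\le\varrho(A)\le P(A)+CD.\tag{5.15}$$
If $A$ has length $t$, the density of $b_u$ gives
$$b_u(A)\le\min\big(1,\sqrt{t/(a-u)}\big),\qquad\int_{-a}^ab_u(A)^2\,du\le C(t+1)\Lambda.$$
For $t\le1/n$, the first bound and regularity give $|\beta|(A)=O(\Lambda)$. In this case also $P(A)+\nu_0(A)=O(\Lambda)$. So it suffices to treat the $O(n^4)$ intervals with endpoints in a grid of mesh at most $1/n$ that contains $a$, $2a$ and $n$.

For these intervals, (5.7) yields
$$|\beta(A)|+|P(A)-t|\le C\Lambda(\sqrt t+1).$$
Together with (5.11), this gives
$$\varrho(A)-P(A)\le C\Lambda(\sqrt t+1)-C^{-1}t\min\big(1,\sqrt{t/a}\big)\le CD.$$

For the lower bound, split $A$ at $2a$. If $A\subset[a,2a]$, then $\varrho(A)\ge t/3-C\Lambda(\sqrt t+1)\ge-C\Lambda^2$. If $A\subset[2a,n]$, then
$$b_u(A)\le C\int_Aa\,y^{-2}\,dy\le C\nu_0(A)/a.$$
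So (5.7) gives $|\beta(A)|\le C(\sqrt{a\Lambda}+\Lambda)\,\nu_0(A)/a\le\nu_0(A)$. This proves (5.15).

**Step 4: choosing the pivots.** Select every particle in $(-a,a)$. Scan the sources in $[a,n]$ from left to right. Select $y$ if the number already selected in $[a,y)$ is less than $\varrho([a,y])$.

Let $e(y)$ be the number selected in $[a,y]$ minus $\varrho([a,y])$. Then $e(a)=0$, $e<1$ at selected particles, and $e\ge0$ at rejected ones. Going back from $y$ to the last selected particle, or to $a$, the lower bound in (5.15) gives $e(y)\le CD$. Going back to the last rejected particle, or to $a$, the upper bound gives $e(y)\ge-CD$.

Do the same on the negative side. The two numbers of pivots differ by $O(D)$, because $\varrho([-n,n])=O(\Lambda)$. Discard $O(D)$ pivots outside $(-a,a)$ to make them equal. There are enough of these, since $|\varrho(\pm[a,2a])|\ge a/4$.

The resulting pivot measure $\nu$ satisfies $|(\nu-\varrho)(A)|\le CD$ for all intervals $A$. By (5.12), the number of pivots on each side is
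$$k(\lambda)=\frac{\lambda}{\pi^2}\log\frac{8\pi en}{\lambda}+Z_\lambda+O(D).\tag{5.16}$$
All non-pivots lie outside $(-a,a)$. Hence (U1), (U2), (5.13) and (5.14) give
$$\lambda^+\le\lambda+CD\Lambda,\qquad\lambda^-\ge\lambda-CD\Lambda.$$

**Step 5: conclusion.** Now let $\lambda=\log(1/\varepsilon)$. Apply Steps 1–4 at $\lambda_1=\lambda-C'D\Lambda$ and $\lambda_2=\lambda+C'D\Lambda$, with $C'$ large. Lemma 4.7 gives
$$k(\lambda_1)-1\le r_\varepsilon\le k(\lambda_2)+1.$$
Between $\lambda$ and $\lambda_i$, the deterministic term in (5.16) changes by $O(D\Lambda^2)$. The function $\psi(|\cdot|/a)$ changes by a function bounded by $1/2$, whose $L^1$ norm is $O(D\Lambda)$. So (5.7) gives $Z_{\lambda_i}-Z_\lambda=O(\Lambda\sqrt D)$. Returning to the original coordinates proves (3.1).

The variable $Z_\lambda$ is a centred sum of independent bounded terms. Since $\int_0^1\arccos^2t\,dt=\pi-2$,
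$$\operatorname{Var}Z_\lambda=\frac{2a(\pi-2)}{\pi^2}+O(a^2/n)=\frac{\pi-2}{\pi^3}\lambda+O(1).$$
Lindeberg's theorem therefore applies to $Z_\lambda$.

The error $D\Lambda^2=\lambda^{1/4}\Lambda^{7/2}$ is $o(\sqrt\lambda)$. On the exceptional event, of probability at most $n^{-5}$, all terms in (3.1) are $O(n)$. So the error is also $o(\sqrt\lambda)$ in $L^2$, and (3.2) follows. ∎

### 5.5 Vertex Sharing at Fixed Accuracy

*Proof of Theorem 3.4(ii).* It suffices to treat $\mathcal K_1$. Let $S_i$ and $S_i'$ be the partial sums of two independent sequences of standard exponential variables. The ordered distances of the particles from the vertex can be realized as $S_i/S_{n+1}$ and $S'_j/S'_{n+1}$. Almost surely, $S_i=i+O(i^{2/3})$, and likewise for $S'_i$.

Let $\mathsf C=(1/(S_i+S_j'))_{i,j\ge1}$, and let $\mathsf H=(1/(i+j-1))_{i,j\ge1}$ be the Hilbert matrix, which has norm $\pi$. The entries of $\mathsf C-\mathsf H$ are $O((i+j)^{-4/3})$, so this difference is Hilbert–Schmidt.

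The entries of $K/n$ differ from those of $\mathsf C$ by $O(n^{-1/3}/(i+j))$. Therefore $\sigma_1(K)/n\to\|\mathsf C\|$ almost surely. Also $\|K/n-\mathsf H_n\|_F$ stays bounded, where $\mathsf H_n$ is the $n\times n$ section of $\mathsf H$.

Widom's theorem ([23], with the normalization given in [9]) states that for $\tau>0$,
$$\frac{\#\{j:\sigma_j(\mathsf H_n)>\tau\}}{\log n}\longrightarrow\frac1{\pi^2}\operatorname{arccosh}\max(1,\pi/\tau).$$
A matrix of bounded Frobenius norm is the sum of one of rank $O(\eta^{-2})$ and one of norm at most $\eta$. Since the limit above is continuous in $\tau$, we obtain, almost surely in this realization,
$$\frac{r_\varepsilon}{\log n}\longrightarrow\frac1{\pi^2}\operatorname{arccosh}\max\Big(1,\frac{\pi}{\varepsilon\|\mathsf C\|}\Big).$$

This limit vanishes with positive probability, because $\|\mathsf C\|\ge1/(S_1+S_1')$. On the other hand, a random walk with positive drift stays nonnegative with positive probability. So with positive probability, $S_i,S_i'\ge i\sqrt\varepsilon$ for all $i$. Then $\|\mathsf C\|\le\pi/\sqrt\varepsilon$, and the limit is positive.

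The last two assertions follow from Fatou's lemma and the convergence of types theorem. ∎

## 6. Numerical Results

No new computations are reported. The table compares the mean in (3.2) with the sample statistics published in [22] for $\mathcal K_1$, $d=1$ and $\varepsilon=10^{-12}$. No parameter is fitted.

| $n$ | 250 | 500 | 1000 | 2000 | 4000 | 8000 | 16000 | 32000 |
|---|---|---|---|---|---|---|---|---|
| Mean from (3.2) | 17.99 | 19.93 | 21.87 | 23.81 | 25.75 | 27.69 | 29.64 | 31.58 |
| Sample mean | 17.82 | 19.80 | 21.77 | 23.77 | 25.75 | 27.72 | 29.68 | 31.70 |
| Sample variance | 0.84 | 0.84 | 0.79 | 0.84 | 0.75 | 0.79 | 0.76 | 0.55 |

The means agree to within $0.2$, and the variance formula gives $1.02$. These parameters lie outside the range of Theorem 3.4(i), so the agreement is an observation and not a consequence of the theorem. For $\mathcal K_2$, the published means are smaller than the formula by about $1.4$ to $4.8$. Our error term does not resolve this dependence on the kernel.

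## 7. Conclusion

For uniformly random particles and a shared face of positive dimension, the Frobenius rank has Gaussian fluctuations on the scale of its square root, at the tolerances of Theorem 3.2. For shared edges and the kernels $1/r$ and $\log r$, Theorem 3.3 gives the same conclusion for the spectral rank. At a vertex in one dimension and at very high accuracy, (3.1) identifies the source of the randomness: each particle within $\lambda/(2\pi n)$ of the vertex adds an explicit fraction to the rank.

Three cases are not settled here:

- the spectral rank at a single tolerance when $d'\ge2$;
- the actual rank for vertex sharing when $d\ge2$;
- the transition between the two regimes of Theorem 3.4, where we have not tried to optimize the exponent $15$.

## Appendix A. Proof of Lemma 4.2

We have $|\mathcal K|\le C/r$. The pairs with $r\le\rho$ have measure $O(\rho^{2d-d'})=O(\rho^3)$. So, with probability tending to one, no source–target pair has $r\le1/n$, and we may replace $\mathcal K$ by $k=\mathcal K1_{r>1/n}$. This changes the kernel by $O(n^{-1/2})$ in $L^2(X\times Y)$. Moreover,
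$$\sup_x\int|k|^2dy+\sup_y\int|k|^2dx\le C\log n,\qquad\iint|k|^4\le Cn.$$
Expanding the variance of $n^{-2}\sum_{i,j}|k(x_i,y_j)|^2$ bounds it by $Cn^{-1}\log^2n$. This proves the Frobenius estimate.

For i.i.d. vectors $a_j$ in a Hilbert space,
$$\mathbb E\Big\|\frac1n\sum_ja_ja_j^*-\mathbb Ea_1a_1^*\Big\|_F^2\le\frac1n\,\mathbb E\|a_1\|^4.$$
Apply this first to $a_j=k(\cdot,y_j)\in L^2(X)$. Then apply it, conditionally on the sources, to the rows $a_i=n^{-1/2}(k(x_i,y_j))_j$. In both cases $\mathbb E\|a_1\|^4\le C\log^2n$. So each of the two sampling steps changes the squared operator norm by $O_P(n^{-1/2}\log n)$. ∎

## Appendix B. The Random Variable $\mathcal R$ in Every Dimension

For $d'=0$, the variable defined in [22] is
$$\mathcal R=\sum_{k=1}^{\kappa}\sum_{l=1}^{2^d-1}\min(N_{k,l},p)+M_\kappa,\qquad\kappa=\lfloor\log_{2^d}n\rfloor.$$
Here the positive integer $p$ is the far-field rank. The variable $M_k$ counts the sources in $(0,2^{-k})^d$, and the $N_{k,l}$ count the sources in the $2^d-1$ dyadic siblings of that cube. Each count at level $k$ is binomial with mean $\mu_k=n2^{-dk}$.

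**Proposition B.1.** *Let $d\ge1$.*

1. *For fixed $p$, no affine normalization of $\mathcal R$ has a nondegenerate Gaussian limit.*
2. *Let $p\to\infty$ with $p=o(n)$. Choose $j$ to minimize $|\log(\mu_j/p)|$, and suppose that $(p-\mu_j)/\sqrt{\mu_j}\to\gamma\in[-\infty,\infty]$. Then $\mathcal R$ is asymptotically Gaussian if and only if $\gamma=\pm\infty$.*

*Proof.* (1) We have $\mu_k\ge2^{d(\kappa-k)}$, so Chebyshev's inequality gives $\sum_{k,l}\mathbb P(N_{k,l}<p)=O(1)$. Also $\mathbb EM_\kappa\le2^d$. Hence $\mathcal R-(2^d-1)p\kappa$ is tight and integer valued. Its largest atom stays bounded away from zero, which excludes a continuous limit.

(2) By Chebyshev's inequality, with probability $1-O(1/p)$ we have $N_{k,l}>p$ for all $k<j$ and $N_{k,l}<p$ for all $k>j$. On this event,
$$\mathcal R=(2^d-1)(j-1)p+M_j+\sum_l\min(N_{j,l},p).$$
Since $\mu_j\to\infty$ and $\mu_j=o(n)$, the $2^d$ standardized counts at level $j$ converge to independent standard normal variables $G_0,\dots,G_{2^d-1}$.

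If $\gamma=+\infty$, each minimum equals $N_{j,l}$ with probability tending to one. If $\gamma=-\infty$, each equals $p$ with probability tending to one. In both cases the limit is Gaussian.

If $\gamma$ is finite, the limit is $G_0+\sum_{l\ge1}\min(G_l,\gamma)$. By Cramér's theorem [7], independent summands of a Gaussian variable are themselves Gaussian, so this limit is not Gaussian. The convergence of types theorem rules out every other normalization. ∎
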